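# Optimal node-level community recovery in block edge exchangeable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many networks are records of interactions among users who belong to latent communities. For the block vertex components model (B-VCM) of such data, Zhang and Dempsey bounded the misclassification rate of a majority vote, assuming two symmetric communities and a good initial labeling. We determine the optimal error for any number of communities, with unequal power laws and multiple commentators. Among nodes above any degree cutoff, we find the least achievable number of errors up to a factor $1+o(1)$ when it diverges, and its mixed Poisson law when it does not. After $m$ interactions, exact recovery begins at degree $\kappa\log m-\kappa'\log\log m+O_P(1)$, with explicit constants. One linear-time algorithm attains all of these limits. It needs no initial labeling and no knowledge of the parameters or the number of communities.

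***Keywords***— Edge Exchangeable Model, Community Detection, Bayes Optimality, Exact Recovery, Pitman–Yor Process

## 1 Introduction

Posts, comments and messages generate networks one interaction at a time. A few users take part in a sizeable share of the interactions, while most appear only a handful of times. Edge exchangeable models [5] capture this behavior, and the B-VCM of Zhang and Dempsey [17] adds node-level communities to them.

A user who is seen once cannot be classified with certainty, however large the network. It is therefore natural to ask how many errors are unavoidable among users of a given activity level, and above which level all users can be classified correctly. This paper answers both questions for the B-VCM, with matching upper and lower bounds.

### 1.1 Relevant Prior Work

The closest result is Theorem 2.12 of [17] (we use the numbering of the arXiv version), which adapts an argument of Amini et al. [2]. It treats two balanced communities with identical parameters and starts from a labeling that is already correlated with the truth. It bounds the misclassification rate after one majority vote and shows that the rate vanishes above some growing degree cutoff. It provides no initialization, lower bound or exact recovery statement. We know of no sharper guarantee for this model.

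For stochastic block models and their degree-corrected versions, exact recovery thresholds and optimal rates are well studied [1, 3, 8, 12, 18]. Those results concern nodes of diverging degree. In the B-VCM a typical node has bounded degree, the limiting degree distribution has infinite mean, and community sizes may grow at different polynomial rates.

Related questions have been studied for preferential attachment. Hajek and Sankagiri [10] analyze recovery when arrival times are known. Wang and Xu [15] recover central nodes in a planted forest model. Wang and Wang [16] show that a degree cutoff of logarithmic order is necessary and sufficient for exact recovery in a block preferential attachment model, with separate constants in the two directions. Their models differ from the B-VCM, for which we locate the cutoff to within an additive constant.

Several of our tools are borrowed. Sample splitting, local refinement, and lower bounds that reveal most labels are standard [1, 8, 12]. Labeling high-degree nodes first is also the strategy of [15]. Poissonization is classical in occupancy problems [9].

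### 1.2 Outline and main contributions

1. Theorem 2.4 gives the optimal number of errors at every degree cutoff. Corollary 2.5 gives the limiting misclassification rate.
2. Theorem 2.6 locates the exact recovery threshold to within $O_P(1)$.
3. Proposition 2.7 and Remark 2.8 give an exponential tail bound of the form in [17], with a smaller constant and no initial labeling.
4. Section 3 presents the algorithm that attains these bounds.

Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Block Edge Exchangeable Model

### 2.1 Motivating Example

Consider an occasional user of a peer support platform such as TalkLife, studied in [17]. Under the B-VCM, her interactions are almost always with very active users, whose communities are easy to learn. Their communities are evidence about hers. Her own degree is also evidence, because some communities contain many more occasional users than others. The optimal rule combines the two.

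### 2.2 Notations and Data

**Definition 2.1 (B-VCM).** A map $B$ divides a countable population into $K\ge2$ infinite blocks. Independently for each block $b$, the propensities $(f_i)_{B(i)=b}$ have the $\mathrm{GEM}(\alpha_b,\theta_b)$ distribution, where $0<\alpha_b<1$ and $\theta_b>-\alpha_b$. Fix a nonempty set of allowed arities in $\{2,\dots,L\}$. A *pattern* is an element of $[K]^k$ with $k$ allowed, and $P$ is a distribution on patterns. Given $f$, the interactions $E_1,E_2,\dots$ are independent, with
$$\mathbb P\big(E=(i_1,\dots,i_k)\mid f\big)=P\big(B(i_1),\dots,B(i_k)\big)\,f_{i_1}\cdots f_{i_k}.\tag{1}$$

The data $\mathbf Y_m$ are $E_1,\dots,E_m$, with nodes renamed in order of appearance. The degree $d_i$ is the number of positions filled by node $i$. All parameters are fixed as $m\to\infty$.

The choice $P(b,b')=\pi_b\mathcal B(b,b')$ gives equations (4)–(5) of [17], conditionally on $\pi$ and $\mathcal B$. Their extension to several commentators takes $P(b_0,\dots,b_k)\propto\pi_{b_0}\prod_{l\ge1}\mathcal B(b_0,b_l)$ within each arity.

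A *context* $z$ is a pattern with one position left blank, and $z[b]$ is the pattern with $b$ in the blank. The *profile* of block $b$ is the distribution
$$q_b(z)=P(z[b])/\mu_b,\qquad \mu_b=\sum_z P(z[b]).\tag{2}$$
For a list $x=(z_1,\dots,z_d)$ of contexts, put $|x|=d$ and $q_b(x)=\prod_k q_b(z_k)$.

**Assumption 2.2.** Every pattern has positive probability, and $q_1,\dots,q_K$ are distinct.

We assume this throughout. It holds almost surely under the Dirichlet distributions for $\pi$ and $\mathcal B$ in [17], since equal profiles would force two rows of $\mathcal B$ to coincide.

**Definition 2.3 (Errors above a cutoff).** For a labeling $\tilde B$ of the observed nodes and an integer $D\ge1$, let
$$N_m(\tilde B,D)=\min_\rho\#\{i:\ d_i\ge D,\ \tilde B(i)\ne\rho(B(i))\},$$
where $\rho$ ranges over permutations of $[K]$. Let $M_m(\tilde B,D)=N_m(\tilde B,D)/\#\{i:d_i\ge D\}$. Let $\Delta_m(\tilde B)$ be the least $D$ with $N_m(\tilde B,D)=0$.

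An *estimator* is any labeling computed from $\mathbf Y_m$ and independent randomness. It may use $K$, $P$ and all the $(\alpha_b,\theta_b)$.

### 2.3 Network Properties

Let $\nu_b(u)=\#\{i:B(i)=b,\ f_i>u\}$. The limit $S_b=\Gamma(1-\alpha_b)\lim_{u\to0}u^{\alpha_b}\nu_b(u)$ is almost surely positive and finite. Put
$$\bar v_b=S_b(\mu_bm)^{\alpha_b},\qquad p_\alpha(d)=\frac{\alpha\,\Gamma(d-\alpha)}{\Gamma(1-\alpha)\,d!},\qquad \lambda_b(d)=\bar v_b\,p_{\alpha_b}(d).$$
Let $v_b$ be the number of observed nodes in block $b$. The strong laws for occupancy counts ([9]; [13, Lemma 3.11]) state that, almost surely and for each fixed $d\ge1$,
$$v_b\sim\bar v_b,\qquad \#\{i:B(i)=b,\ d_i=d\}\sim\lambda_b(d).\tag{3}$$
Write $\bar v=\sum_b\bar v_b$ and $w_b=\lim_m\bar v_b/\bar v$. Let $\alpha_\star\ge\alpha_{(2)}$ be the two largest of the $\alpha_b$, counted with multiplicity.

For $y\in[0,\infty)^K$ let $\Phi(y)=\sum_by_b-\max_by_b$. Our results are expressed through
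$$W_b(x)=\lambda_b(|x|)\,q_b(x),\qquad J(d)=\sum_{|x|=d}\Phi(W(x)),\qquad \Lambda_m(D)=\sum_{d\ge D}J(d).\tag{4}$$
Informally, $W_b(x)$ nodes of block $b$ are seen in the contexts $x$. The best guess for these nodes makes $\Phi(W(x))$ errors.

### 2.4 Optimal recovery of block structure

The function $\Phi$ is nondecreasing and homogeneous. Hence $\Lambda_m(D)$ lies between $\min_bS_b$ and $\max_bS_b$ times a nonrandom quantity, and the hypotheses below do not depend on $f$. The labelings $\hat B$ and $\check B$ are defined in Algorithm 1.

**Theorem 2.4.** *Let $D_m\ge1$ be nonrandom integers, let $\Lambda=\Lambda_m(D_m)$, and let $\tilde B$ be any sequence of estimators.*

*(i) If $\Lambda\to\infty$, then $N_m(\hat B,D_m)/\Lambda\to1$ in probability, and for every $\epsilon>0$,*
$$\mathbb P\big(N_m(\tilde B,D_m)\le(1-\epsilon)\Lambda\big)\to0.$$

*(ii) If $\Lambda$ stays bounded, then for every integer $k\ge0$, with $F_k(s)=\sum_{j\le k}e^{-s}s^j/j!$,*
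$$\mathbb P\big(N_m(\hat B,D_m)\le k\big)=\mathbb EF_k(\Lambda)+o(1),\qquad \mathbb P\big(N_m(\tilde B,D_m)\le k\big)\le\mathbb EF_k(\Lambda)+o(1).$$

The proof is in Sections A.1–A.3. A fixed cutoff falls under (i), and $D=1$ covers the whole network.

**Corollary 2.5.** *For fixed $D$ we have $\Lambda_m(D)\asymp m^{\alpha_{(2)}}$, and $M_m(\hat B,D)$ converges in probability to*
$$R_D=\frac{\sum_{d\ge D}p_{\alpha_\star}(d)\sum_{|x|=d}\Phi\big(w_1q_1(x),\dots,w_Kq_K(x)\big)}{\sum_{d\ge D}p_{\alpha_\star}(d)}.$$
*Every estimator satisfies $\mathbb P(M_m(\tilde B,D)\le R_D-\epsilon)\to0$ for all $\epsilon>0$.*

Thus the optimal rate has order $m^{\alpha_{(2)}-\alpha_\star}$. It vanishes exactly when a single block has the largest $\alpha_b$.

We turn to exact recovery. For $b\ne b'$ define
$$\psi(t)=-\log\sum_zq_b(z)^tq_{b'}(z)^{1-t},\qquad \alpha(t)=t\alpha_b+(1-t)\alpha_{b'},\qquad \kappa_{bb'}=\min_{0<t<1}\frac{\alpha(t)}{\psi(t)}.$$
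Let $\bar\alpha_{bb'}$ be the value of $\alpha(t)$ at the unique minimizer, and put
$$D_m^*=\max_{b\ne b'}\ \kappa_{bb'}\Big\{\log m-\Big(1+\frac{3}{2\bar\alpha_{bb'}}\Big)\log\log m\Big\}.\tag{5}$$

**Theorem 2.6.** *We have $\Delta_m(\hat B)=D_m^*+O_P(1)$. For every estimator and every $\omega_m\to\infty$,*
$$\mathbb P\big(\Delta_m(\tilde B)\le D_m^*-\omega_m\big)\to0.$$

Within the window, Theorem 2.4(ii) shows that the best probability of exact recovery above $D_m$ is $\mathbb Ee^{-\Lambda_m(D_m)}+o(1)$. Corollary 2.5 and Theorem 2.6 are proved in Section A.4.

The pilot labeling $\check B$ generalizes the majority vote and obeys an exponential bound. Let
$$\check R=\sum_bw_b\sum_{d\ge1}p_{\alpha_\star}(d)\sum_{|x|=d}q_b(x)\,\mathbf 1\{q_{b'}(x)\ge q_b(x)\text{ for some }b'\ne b\}>0.$$

**Proposition 2.7.** *For almost every $f$, every fixed $u>1$ and all large $m$,*
$$\mathbb P\big(N_m(\check B,1)\ge eu\check R\,\bar v\mid f\big)\le\exp(-e\,\bar v\,\check R\,u\log u).$$

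**Remark 2.8 (The balanced setting).** Theorem 2.12 of [17] assumes $K=2$, one commentator, $\pi_1=\pi_2$, common $(\alpha,\theta)$, and $\mathcal B(1,1)=\mathcal B(2,2)=a\in(1/2,1)$. With $I=-\frac12\log(4a(1-a))$, formula (5) becomes
$$D_m^*=\frac{\alpha\log m-(\alpha+3/2)\log\log m}{I}.$$
The bound in [17] has the form of Proposition 2.7, with the observed number of nodes in place of $\bar v$ and the limiting constant
$$P_{out}=\sum_{d\ge1}\alpha\,\mathrm{Beta}(d,\alpha+1)\,e^{-d\mu_{\min}^2/4}.$$
Here $\mu_{\min}\in(0,2a-1]$ measures the quality of the initial labeling. We always have $R_1\le\check R<P_{out}$, and $I$ is more than twice $\mu_{\min}^2/4$. For $\alpha=1/2$ and $a=0.9$ we get $\check R\approx0.08$, whereas $P_{out}\approx0.51$ even when the initial labeling is perfect. The proposition and the inequalities are proved in Section A.5.

## 3 Inference

The algorithm first clusters a small set of hubs, and then classifies every other node from its interactions with hubs. Put
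$$\eta=e^{-\sqrt{\log m}},\qquad n=\lceil\eta m\rceil,\qquad \ell=\lceil\log^2m\rceil.$$
Call the first $n$ interactions *early* and the rest *late*. By exchangeability, a random split would serve equally well.

**Algorithm 1.**

1. *Hubs.* A hub is a node that fills at least $\eta n$ early positions. A *template* is an interaction with one blank position and hubs in all others. For a hub $i$ and a template $y$, count the early interactions equal to $y$ with $i$ in the blank. Divide by the number of early positions filled by $i$ to get $\hat Q_i(y)$. Join hubs $i,j$ if $\max_y|\hat Q_i(y)-\hat Q_j(y)|\le\eta$. On hubs, let $\check B$ number the connected components.
2. *Profiles.* For each pattern, let $\hat P$ be the fraction of early interactions that consist only of hubs and have that pattern under $\check B$. Compute $\hat q_b$ from $\hat P$ by (2).
3. *Pilot labels.* Call a late interaction *recorded* if exactly one of its positions holds a non-hub. For a non-hub $i$, let $x_i$ list its contexts in recorded interactions. Set $\check B(i)=\arg\max_b\hat q_b(x_i)$.
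4. *Power laws.* Let $A_b(t)$ count the non-hubs with $\check B(i)=b$ and $|x_i|\ge t$. For $d\ge1$ set
$$\hat\alpha_b=\frac{\log(A_b(\ell^2)/A_b(\ell^3))}{\log\ell},\qquad \hat\lambda_b(d)=A_b(\ell^2)\,\ell^{2\hat\alpha_b}\,\frac{\hat\alpha_b\Gamma(d-\hat\alpha_b)}{d!},$$
and set $\hat\lambda_b(0)=\hat\lambda_b(1)$.
5. *Final labels.* For non-hubs with $|x_i|<\ell$, set $\hat B(i)=\arg\max_b\hat\lambda_b(|x_i|)\,\hat q_b(x_i)$. Elsewhere set $\hat B=\check B$.

Ties and undefined expressions are resolved by any fixed rule. Step 4 extrapolates from degrees at which the pilot makes no errors. This is useful because, at low degrees, errors from a large block can outnumber all the nodes of a small one.

**Remark 3.1 (Scalability).** There are at most $L/\eta=m^{o(1)}$ hubs, so comparing them takes $m^{o(1)}$ operations. The remaining work is $O(m)$ per component found in Step 1. By Lemma A.2, there are $K$ components with probability tending to one.

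## 4 Discussion

We have shown that one explicit quantity, $\Lambda_m(D)$, governs recovery in the B-VCM at every degree cutoff, and that a linear-time procedure attains it.

The results are asymptotic. The tuning sequences were chosen for the proofs, and we make no claim about moderate sample sizes. The exponential bound is proved only for the pilot labeling. Unbounded arity, a growing number of blocks, and profiles that merge as $m$ grows remain open.

## A Appendix

### A.1 Preliminaries

Except where stated otherwise, we condition on an $f$ for which Lemma A.1 holds, write $\mathbb P_f$ for the conditional law, and take $m$ large. Constants $c,C>0$ and $o(1)$ terms may depend on $f$ and the parameters. They are uniform over nodes, lists and early interactions. Limits of probabilities pass from $\mathbb P_f$ to $\mathbb P$ by bounded convergence.

Write $g_d(s)=e^{-s}s^d/d!$, $\sigma_b=S_b/\Gamma(1-\alpha_b)$ and $r_i=\mu_{B(i)}f_i$. Then $\sum_ir_i\le L$. Call $i$ *light* if $mr_i\le2\ell$, so at most $Lm$ nodes are not light. Put $\delta=\eta^{1-\alpha_\star}$, and note that $\delta\ell^k\to0$ for every fixed $k$.

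**Lemma A.1.** *For almost every $f$, uniformly in $u>0$ and $d\ge1$,*
$$\nu_b(u)\le Cu^{-\alpha_b},\qquad \sum_{B(i)=b,\ f_i\le u}f_i\le Cu^{1-\alpha_b},\tag{A1}$$
$$\sum_{B(i)=b}\ \sum_{k\ge d}g_k(uf_i)=\sigma_bu^{\alpha_b}\frac{\Gamma(d-\alpha_b)}{\Gamma(d)}+O(u^{2\alpha_b/3}).\tag{A2}$$
*Moreover, uniformly in $1\le d<\ell$,*
$$\sum_{B(i)=b,\ i\text{ light}}g_d(mr_i)=(1+o(1))\lambda_b(d).\tag{A3}$$

*Proof.* We use two facts from [14, Propositions 10 and 14]. For $\theta=0$, the ranked propensities are proportional to $T_j^{-1/\alpha}$, where the $T_j$ are the points of a unit-rate Poisson process. For general $\theta$, their law is absolutely continuous with respect to that for $\theta=0$.

A unit-rate Poisson process almost surely has $t+O(t^{2/3})$ points in $[0,t]$. Therefore, almost surely,
$$|\nu_b(u)-\sigma_bu^{-\alpha_b}|\le Cu^{-2\alpha_b/3}\qquad\text{for all }u>0.$$
This gives (A1), since $\nu_b$ vanishes on $[1,\infty)$ and the sum in (A1) is at most $\int_0^u\nu_b$.

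The left side of (A2) equals $\int_0^\infty\nu_b(s/u)g_{d-1}(s)\,ds$. For $0<t<1$ we have $\int_0^\infty s^{-t}g_{d-1}(s)\,ds=\Gamma(d-t)/\Gamma(d)\le\Gamma(1-t)$. This proves (A2).

Differencing (A2) in $d$ at $u=\mu_bm$ gives $\sum_{B(i)=b}g_d(mr_i)=\lambda_b(d)+O(m^{2\alpha_b/3})$. For $d<\ell$, non-light nodes contribute at most $Lme^{-c\ell}$, while $\lambda_b(d)\ge cm^{\alpha_b}\ell^{-2}$. This proves (A3). ∎

We also need some bounds on (4). First,
$$\max_{b<b'}\min(y_b,y_{b'})\le\Phi(y)\le\sum_{b<b'}\min(y_b,y_{b'}).\tag{A4}$$
Next,
$$J(d+1)\ge cJ(d),\qquad cm^{\alpha_{(2)}}\le J(1)\le\Lambda_m(1)\le Cm^{\alpha_{(2)}},\qquad \Lambda_m(\ell)\to0.\tag{A5}$$
The first claim holds because appending a context multiplies each $W_b(x)$ by at least $c$. The second follows from (A4). The third follows from (A4) and
$$\sum_{|x|=d}\min(W_b(x),W_{b'}(x))\le\bar v\Big(\sum_z\sqrt{q_b(z)q_{b'}(z)}\Big)^d\le\bar ve^{-cd}.$$

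**Lemma A.2 (Hubs).** *There is an event $\mathcal H$, determined by $f$ and the early interactions, with $\mathbb P_f(\mathcal H^c)\le\exp(-m^{1-o(1)})$, on which:*

- *every node with $r_i\ge2\eta$ is a hub, and every hub has $r_i\ge\eta/2$;*
- *Step 1 partitions the hubs into their $K$ true blocks;*
- *$\hat q_b(z)=q_b(z)+O(\delta)$, once the components are renamed to match the blocks.*

*Proof.* Consider $n$ independent draws from a distribution on a countable set. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], all empirical point masses are within $2\eta^3$ of the true ones, except with probability $2e^{-2n\eta^6}$. Apply this to the early interactions, to their patterns, to the occupant (if any) of each of the $L$ positions, and to the indicator of containing a node with $r_i<2\eta$. Let $\mathcal H$ be the intersection of these $L+3$ events.

On $\mathcal H$, node $i$ fills $n(r_i+O(\eta^3))$ early positions. This proves the first claim.

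Let a template $y$ have context $z$, and let $f_y$ be the product of the propensities of its entries. The interaction obtained by putting $i$ in the blank has probability $r_iq_{B(i)}(z)f_y$. Hence, for a hub $i$,
$$\hat Q_i(y)=q_{B(i)}(z)f_y+O(\eta^2).$$
Hubs of the same block are therefore joined. For $b\ne b'$, choose $z$ with $q_b(z)\ne q_{b'}(z)$, and fill its positions with the largest-propensity nodes of the required blocks. These nodes are hubs, and the resulting template separates $b$ from $b'$ by a positive constant. This proves the second claim.

By (A1), only a fraction $O(\delta)$ of the early interactions contains a non-hub. So $\hat P=P+O(\delta)$, which gives the third claim. ∎

We use the matching names from now on. This does not affect $N_m$. On $\mathcal H$, no light node is a hub, and every hub has degree above $\ell$.

**Poissonization.** Define a law $\mathbb Q$ by conditioning the early interactions on $\mathcal H$ and then drawing an independent Poisson number of late interactions, with mean $m'=m-n$. Let $\mathbb Q'$ be $\mathbb Q$ given the early interactions.

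Given early interactions in $\mathcal H$, a late interaction contains a non-hub with probability $p=O(\delta)$. Consider the sequence of late interactions that do. At a sequence of length $k\le m'$, its likelihood ratio under $\mathbb P_f$ relative to $\mathbb Q'$ is
$$\frac{\binom{m'}{k}p^k(1-p)^{m'-k}}{g_k(m'p)}=\frac{g_{m'-k}(m'(1-p))}{g_{m'}(m')}\le1+o(1),$$
because $\max_jg_j(s)\sim(2\pi s)^{-1/2}$. (See [6] for bounds of this kind.) Thus, for events determined by this sequence and the early interactions,
$$\mathbb P_f(\,\cdot\cap\mathcal H)\le(1+o(1))\,\mathbb Q(\cdot),\qquad\text{and hence}\qquad|\mathbb P_f(\cdot)-\mathbb Q(\cdot)|=o(1).\tag{A6}$$
These data determine $\hat B$, $\check B$, the degrees of non-hubs, and the errors of both labelings at cutoffs $D\le\ell$.

For a non-hub $i$, let $j_i=d_i-|x_i|$ be its number of unrecorded appearances.

**Lemma A.3.** *Under $\mathbb Q'$, the lists $x_i$ are mutually independent and are independent of the unrecorded interactions. If $B(i)=b$, then $|x_i|$ is Poisson with mean $u_bf_i$, where $u_b=(1+O(\delta))\mu_bm$. There is a sequence $\zeta\to0$ such that, for light $i$ in block $b$, $0\le|x|=d<\ell$ and $k\ge1$,*
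$$\mathbb Q'(x_i=x)=(1+o(1))\,g_d(mr_i)\,q_b(x),\tag{A7}$$
$$\mathbb Q(x_i=x,\ j_i\ge k)\le\frac{mr_i}{\ell}\,g_d(mr_i)\,q_b(x)\,\zeta^k.\tag{A8}$$
*For a set $A$ of light nodes, the number $X_A$ of unrecorded interactions meeting $A$ satisfies*
$$\mathbb Q(X_A\ge k)\le\frac1{k!}\Big(C\delta\sum_{i\in A}mr_i\Big)^k.\tag{A9}$$

*Proof.* A recorded interaction contributes to exactly one list, so independence follows from Poisson thinning. The number of entries $z$ in $x_i$ is Poisson with mean $mr_iq_b(z)\tau(z)$. Here $\tau(z)$ is $m'/m$ times the product, over the entries of $z$, of the total propensity of the hubs in that block. By (A1), $\tau(z)=1-O(\delta)$. This gives the law of $|x_i|$. It also gives (A7), with error factor $e^{O(\delta\ell)}$.

Put $s=\sum_{i\in A}mr_i$. Before conditioning on $\mathcal H$, which costs a factor of at most $2$, the early part of $X_A$ is binomial with mean at most $2\eta s$. An unrecorded late interaction meeting $A$ must have a second non-hub position. So, given the early interactions, the late part is Poisson with mean at most $C\delta s$. A sum of independent binomial and Poisson variables with total mean $t$ has $k$th factorial moment at most $t^k$. This proves (A9).

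Finally, $j_i\ge k$ implies $X_{\{i\}}\ge\lceil k/L\rceil$. With $\zeta=(2C\delta\ell)^{1/L}$, (A9) gives $\mathbb Q(j_i\ge k)\le\zeta^kmr_i/(2\ell)$. Combining this with (A7) and the independence of $x_i$ and $j_i$ under $\mathbb Q'$ gives (A8). ∎

In proving Theorem 2.4 we may assume $D=D_m\le\ell$. In case (i) this holds eventually, by (A5). In case (ii), the claims for cutoffs above $\ell$ follow from those for $D=\ell$, since $N_m$ is nonincreasing in $D$ and $\Lambda_m(\ell)\to0$.

Both halves of the proof use the following count.

**Lemma A.4.** *Let $0<\gamma\le1$. Suppose that numbers $h_b(x)\in[0,1]$ satisfy*
$$\sum_bW_b(x)h_b(x)=(\gamma+o(1))\,\Phi(W(x))$$
*uniformly in $1\le|x|<\ell$. Mark each light node with $D\le|x_i|<\ell$ independently with probability $h_{B(i)}(x_i)$, and let $T$ count the marks. Under $\mathbb Q'$, $T/\Lambda\to\gamma$ in probability in case (i). In case (ii), the law of $T$ is within $o(1)$ of $\mathrm{Poisson}(\gamma\Lambda)$ in total variation.*

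*Proof.* The variable $T$ is a sum of independent indicators. By (A3) and (A7), its mean is $(\gamma+o(1))(\Lambda-\Lambda_m(\ell))$. Chebyshev's inequality settles case (i).

In case (ii), a node of block $b$ is marked with probability at most
$$2\max_{D\le d<\ell}\sum_{|x|=d}q_b(x)h_b(x)\le4\Lambda/\lambda_b(\ell)\to0.$$
Le Cam's inequality bounds the distance from the Poisson law with the same mean by the sum of the squared marking probabilities. This sum tends to zero. ∎

### A.2 Proof of Theorem 2.4: upper bound

**Long lists.** Let $\mathcal E$ be the event that:

- all non-light non-hubs have $|x_i|\ge\ell$;
- all light nodes have $|x_i|<\ell^2$;
- $\check B(i)=B(i)$ whenever $|x_i|\ge\ell$.

Under $\mathbb Q'$, Poisson tail bounds show that the first condition fails with probability at most $Lme^{-c\ell}$. The second fails with probability at most $\sum_imr_ie^{-c\ell}\le Lme^{-c\ell}$. Given $|x_i|=d$, Markov's inequality bounds the probability of a pilot error at a node of block $b$ by
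$$\sum_{b'\ne b}\Big((1+O(\delta))\sum_zq_b(z)\sqrt{\hat q_{b'}(z)/\hat q_b(z)}\Big)^d\le Ke^{-cd}.$$
The expected number of nonempty lists is at most $m$. Hence $\mathbb Q'(\mathcal E)\to1$.

**Estimated weights.** For $t\in\{\ell^2,\ell^3\}$, let $A_b'(t)$ count the non-light non-hubs of block $b$ with $|x_i|\ge t$. On $\mathcal E$ we have $A_b'(t)=A_b(t)$. The variable $A'_b(t)$ is a sum of independent indicators. In (A2), hubs contribute $m^{o(1)}$ and light nodes contribute $o(1)$. So Chebyshev's inequality gives
$$A_b'(t)=(1+o_P(1))\,\sigma_b(\mu_bm/t)^{\alpha_b}.$$
Run Step 4 with $A'_b$ in place of $A_b$. Then $\hat\alpha_b-\alpha_b=o_P(1/\log\ell)$. Near $\alpha_b$, the derivative of $\log\Gamma(d-\alpha)$ in $\alpha$ is $O(\log\ell)$ for $1\le d<\ell$. Therefore, on an event $\mathcal E'$ of probability tending to one,
$$\hat\lambda_b(d)=(1+o(1))\lambda_b(d),\qquad \hat\lambda_b(d)\,\hat q_b(x)=(1+o(1))W_b(x)\qquad(1\le|x|=d<\ell).$$

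Let $\chi(x)$ be the label that Step 5 then assigns to a list $x$. Under $\mathbb Q'$, both $\chi$ and $\mathcal E'$ are independent of the lists of the light nodes. Since $\Phi$ is monotone and homogeneous, on $\mathcal E'$ we have
$$\sum_{b\ne\chi(x)}W_b(x)=(1+o(1))\,\Phi(W(x))\qquad(1\le|x|<\ell).\tag{A10}$$

**Counting errors.** On $\mathcal E$ we have $N_m(\hat B,D)\le T+T'$, where both terms count light nodes with $\chi(x_i)\ne B(i)$. The term $T$ counts those with $D\le|x_i|<\ell$, and $T'$ counts those with $|x_i|<D\le d_i$. Condition on the non-light lists. By (A10), Lemma A.4 applies to $T$ on $\mathcal E'$, with $\gamma=1$ and $h_b(x)=\mathbf 1\{\chi(x)\ne b\}$.

It remains to bound $T'$ on $\mathcal E'$. For nonempty $x$, $\chi(x)\ne b$ implies $W_b(x)\le2\Phi(W(x))$. For the empty list, it implies $\lambda_b(1)\le2\lambda_{b'}(1)$ for some $b'\ne b$, and hence $\alpha_b\le\alpha_{(2)}$. These necessary conditions do not depend on the data.

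By (A1), the sum of $mr_i/\ell$ over the light nodes of block $b$ is at most $Cm^{\alpha_b}$. Using (A8), (A3) and then (A5), we get
$$\mathbb E_{\mathbb Q}[T'\mathbf 1_{\mathcal E'}]\le C\zeta^Dm^{\alpha_{(2)}}+C\sum_{d=1}^{D-1}\zeta^{D-d}J(d)\le CJ(D)\sum_{k\ge1}(\zeta/c)^k=o(\Lambda).$$
Now apply (A6). In case (i), $N_m(\hat B,D)\le(1+o_P(1))\Lambda$. In case (ii), $\mathbb P(N_m(\hat B,D)\le k)\ge\mathbb EF_k(\Lambda)-o(1)$. The reverse inequalities follow from the lower bound, applied to $\hat B$.

### A.3 Proof of Theorem 2.4: lower bound

Here posterior distributions are taken under $\mathbb P$, with $f$ integrated out. By conditioning on any auxiliary randomness, we may assume that $\tilde B$ is a function of $\mathbf Y_m$.

Let $U$ be the set of non-hubs with $j_i=0$ and $D\le d_i<\ell$. It is determined by $\mathbf Y_m$, and its members interact only with hubs. We reveal all labels outside $U$.

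The labels in $U$ remain dependent through the block sizes $v_b$ and the total block degrees $m_b$. Auxiliary variables, in the spirit of [7], remove the first dependence. Given everything else, draw independent $G_b\sim\mathrm{Gamma}(\theta_b/\alpha_b+v_b,1)$, with $G_b=0$ if $v_b=0$. By (3), $G_b/\bar v_b\to1$ in probability. Put
$$\mathcal G=\sigma(\mathbf Y_m,\ B|_{U^c},\ G_1,\dots,G_K),\qquad \varepsilon(x)=\frac{\Phi(W(x))}{\sum_bW_b(x)},$$
where $U^c$ denotes the other observed nodes. A mean-field approximation removes the second dependence.

**Lemma A.5.** *Fix $0<\gamma<1$. With probability tending to one, the conditional law of $B|_U$ given $\mathcal G$ is at most $\gamma^{-1}\Pi$, for a product probability measure $\Pi$ on $[K]^U$ that satisfies*
$$\Pi(\beta_i\ne b)\ge\gamma\,\varepsilon(x_i)\qquad\text{for all }i\in U,\ b\in[K].$$

*Proof.* Work on the event that $\mathcal H$ holds, $|U|\le2\bar v$, $|m_b-\mu_bm|\le m^{2/3}$ and $G_b=(1+o(1))\bar v_b$ for all $b$. For a suitable $o(1)$, its probability tends to one.

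Given the patterns, node identities partition the positions of each block according to the Ewens–Pitman formula [13, Theorem 3.2], independently across blocks. So, for a labeling $\beta$ that uses all $K$ labels, the joint probability of the data and $B=\beta$ is proportional to
$$\prod_{k\le m}P(\beta(E_k))\ \prod_b\frac{\Gamma(\theta_b/\alpha_b+v_b(\beta))}{\Gamma(\theta_b+m_b(\beta))}\ \prod_id_i!\,p_{\alpha_{\beta_i}}(d_i).$$
Multiplying by the density of $G_b$ replaces the numerator by $G_b^{v_b(\beta)}$, up to a factor free of $\beta$. Put $\bar W_b(x)=G_b\,p_{\alpha_b}(|x|)q_b(x)$ and $\varphi_b(s)=\log\Gamma(\theta_b+s)$. The conditional law of $B|_U$ is then proportional to
$$\prod_{i\in U}\bar W_{\beta_i}(x_i)\,\mu_{\beta_i}^{d_i}\ \prod_be^{-\varphi_b(m_b(\beta))}.\tag{A11}$$

Let $\mathcal S$ be the convex hull of the vectors $(m_b(\beta))_b$ as the labels in $U$ vary. Since $\sum_{i\in U}d_i\le2\ell\bar v$, every $s\in\mathcal S$ has $s_b=\mu_bm(1+O(m^{-c}))$. For $s\in\mathcal S$, define a product measure by
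$$\Pi_s(\beta_i=b)\propto\bar W_b(x_i)\,\mu_b^{d_i}\,e^{-d_i\varphi_b'(s_b)}.$$
The map $s\mapsto(\mathbb E_{\Pi_s}m_b(\beta))_b$ is continuous from $\mathcal S$ to itself. By Brouwer's theorem it has a fixed point $s$. Take $\Pi=\Pi_s$.

We have $\varphi_b'(s_b)=\log s_b+O(1/m)$ and $d_i<\ell$. Hence the weights defining $\Pi$ equal $(1+o(1))m^{-d_i}W_b(x_i)$. By monotonicity and homogeneity of $\Phi$,
$$1-\max_b\Pi(\beta_i=b)=(1+o(1))\,\varepsilon(x_i),$$
uniformly in $i\in U$. This gives the stated bound on the marginals.

By (A11), the conditional law equals $\Pi e^{-V}/\mathbb E_\Pi e^{-V}$, where
$$V(\beta)=\sum_b\big[\varphi_b(m_b(\beta))-\varphi_b(s_b)-\varphi_b'(s_b)(m_b(\beta)-s_b)\big].$$
On the relevant range, $0\le\varphi_b''\le C/m$. So $V\ge0$, and since $s$ is a fixed point,
$$\mathbb E_\Pi V\le\frac Cm\sum_b\operatorname{Var}_\Pi m_b(\beta)\le\frac{C\ell^2|U|}{m}\le C\ell^2m^{\alpha_\star-1}\to0.$$
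By Jensen's inequality, the conditional law is at most $e^{\mathbb E_\Pi V}\Pi=(1+o(1))\Pi$. ∎

**Comparison with independent marks.** Mark each non-hub with $D\le|x_i|<\ell$ independently with probability $\gamma\varepsilon(x_i)$. Let $T_U$ count the marks in $U$, and let $T$ count the marks on light nodes. Lemma A.4 applies to $T$, with $h_b=\gamma\varepsilon$. By (A8) and (A3), the $\mathbb Q$-expected number of marked light nodes with $j_i\ge1$ is at most $C\zeta\Lambda$. All other marked light nodes lie in $U$. By (A6),
$$T_U\ge(\gamma-o_P(1))\Lambda\ \text{ in case (i)},\qquad \mathbb P(T_U\le k)\le\mathbb EF_k(\gamma\Lambda)+o(1)\ \text{ in case (ii)}.\tag{A12}$$

Let $N^\rho=\#\{i\in U:\tilde B(i)\ne\rho(B(i))\}$. Under $\Pi$, these errors are independent and have probabilities at least $\gamma\varepsilon(x_i)$. So, on the event of Lemma A.5, for any $\mathcal G$-measurable $\rho$ and $k$,
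$$\mathbb P(N^\rho\le k\mid\mathcal G)\le\gamma^{-1}\,\mathbb P(T_U\le k\mid\text{all variables except the marks}).$$
The left side is at most one off that event. Taking expectations gives
$$\mathbb P(N^\rho\le k)\le\gamma^{-1}\,\mathbb P(T_U\le k)+o(1).\tag{A13}$$

**Case (i).** Define $\bar\Lambda$ as in (4), with $\bar W$ in place of $W$. It is $\mathcal G$-measurable, and $\bar\Lambda/\Lambda\to1$ in probability. Apply (A13) with $k=\gamma^2\bar\Lambda$ to each of the $K!$ permutations. By (A12), $\mathbb P(N_m(\tilde B,D)\le\gamma^3\Lambda)\to0$. This suffices, since $\gamma<1$ is arbitrary.

**Case (ii).** With probability tending to one, every block contains more than $2k$ hubs. Two distinct permutations disagree on some block, and each hub of that block is an error under at least one of them. So at most one permutation makes at most $k$ errors on the hubs.

Let $\rho$ minimize the number of errors on hubs. It is $\mathcal G$-measurable, and on the event just described, $N_m(\tilde B,D)\le k$ implies $N^\rho\le k$. Thus (A12) and (A13) give
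$$\mathbb P(N_m(\tilde B,D)\le k)\le\gamma^{-1}\mathbb EF_k(\gamma\Lambda)+o(1).$$
Finally, $|F_k(\gamma\Lambda)-F_k(\Lambda)|\le\min\{1,(1-\gamma)\sup_m\Lambda\}$. Letting $\gamma\uparrow1$ completes the proof. ∎

### A.4 Proofs of Corollary 2.5 and Theorem 2.6

For fixed $D$, (A5) gives $\Lambda_m(D)\asymp m^{\alpha_{(2)}}$. Since $J(d)/\bar v\le\sum_bp_{\alpha_b}(d)$, dominated convergence shows that $\Lambda_m(D)/\bar v$ tends to the numerator of $R_D$. By (3), $\#\{i:d_i\ge D\}/\bar v$ tends to the denominator. Theorem 2.4(i) now gives Corollary 2.5.

For Theorem 2.6 we use exponential tilting, as in [4, 18]. Fix $b\ne b'$ and drop these subscripts from $\kappa$ and $\bar\alpha$. By Assumption 2.2, $\psi$ is strictly concave and vanishes at $0$ and $1$. So $\alpha(t)/\psi(t)$ has an interior minimizer $t$. It is unique because $\alpha(\cdot)-\kappa\psi(\cdot)$ is strictly convex and nonnegative. At this point,
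$$\psi(t)=\bar\alpha/\kappa,\qquad \psi'(t)=(\alpha_b-\alpha_{b'})/\kappa.$$

Let $x$ have $d$ independent entries with law $e^{\psi(t)}q_b^tq_{b'}^{1-t}$, and write $\mathbb E_t$ for the expectation. Put $X=\log(W_b(x)/W_{b'}(x))$. Then
$$J_{bb'}(d):=\sum_{|x|=d}\min(W_b(x),W_{b'}(x))=\lambda_b(d)^t\lambda_{b'}(d)^{1-t}e^{-d\bar\alpha/\kappa}\ \mathbb E_t\min\big(e^{(1-t)X},e^{-tX}\big).$$
The variable $X$ is a constant plus $d$ independent, identically distributed, bounded, nondegenerate terms of mean $-\psi'(t)$. Since $\lambda_b(d)\asymp m^{\alpha_b}d^{-1-\alpha_b}$,
$$\mathbb E_tX=(\alpha_b-\alpha_{b'})\big(\log(m/d)-d/\kappa\big)+O(1).$$

By the Berry–Esseen theorem, $X$ falls in any unit interval with probability at most $C/\sqrt d$. Summing over unit intervals gives, for all $d\ge1$,
$$J_{bb'}(d)\le C\,m^{\bar\alpha}d^{-3/2-\bar\alpha}e^{-d\bar\alpha/\kappa}.\tag{A14}$$
If $d=\kappa\log m+O(\log\log m)$, then $\mathbb E_tX=o(\sqrt d)$. The same theorem then shows that $|X|\le A$ has probability at least $(cA-C)/\sqrt d$, for each fixed $A$ and all large $m$. Taking $A$ large proves the reverse of (A14) in this range, with a different constant.

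Let $D_{bb'}$ be the term of (5) indexed by $(b,b')$. At $d=D_{bb'}+s$ with $|s|\le2\log\log m$, the right side of (A14) has order $e^{-s\bar\alpha/\kappa}$. It decreases at least geometrically in $d$. By (A4) and the monotonicity of $\Lambda_m$, for every $\omega_m\to\infty$ with $\omega_m\le\log\log m$,
$$\Lambda_m(\lceil D_m^*+\omega_m\rceil)\to0,\qquad \Lambda_m(\lfloor D_m^*-\omega_m\rfloor)\to\infty.$$
Apply Theorem 2.4(ii) with $k=0$ at the first cutoff, and Theorem 2.4(i) at the second. Larger $\omega_m$ are covered by monotonicity. Since $\omega_m\to\infty$ is arbitrary, $\Delta_m(\hat B)-D_m^*$ is tight. ∎

### A.5 Proofs of Proposition 2.7 and Remark 2.8

Let $A$ be the set of all light nodes. Let $T_0$ count those with a nonempty list and a wrong pilot label. By (A1), there are $O((m/\ell)^{\alpha_\star})=o(\bar v)$ non-light nodes. An observed light node with an empty list appears in an unrecorded interaction. So, on $\mathcal H$,
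$$N_m(\check B,1)\le T_0+LX_A+o(\bar v).$$
By (A1), $\delta\sum_{i\in A}mr_i=o(\bar v)$. Hence (A9) shows that, for every $\epsilon>0$, $\mathbb Q(X_A\ge\epsilon\bar v)$ decays faster than any exponential in $\bar v$. The same is true of $\mathbb P_f(\mathcal H^c)$.

Under $\mathbb Q'$, $T_0$ is a sum of independent indicators. For a fixed list $x$ and large $m$, a pilot error in block $b$ requires $q_{b'}(x)\ge q_b(x)$ for some $b'\ne b$. By (A2), the expected number of lists of length at least $d_0$ is at most $(Cd_0^{-\alpha_\star}+o(1))\bar v$. Applying (A3) and (A7) to shorter lists and letting $d_0\to\infty$ shows that the mean of $T_0$ is at most $(\check R+o(1))\bar v$.

Chernoff's bound gives $\mathbb Q'(T_0\ge t)\le e^{-s}(es/t)^t$ whenever $t\ge s$ and $s$ is at least the mean. Take $s=(\check R+\epsilon)\bar v$ and $t=(eu\check R-\epsilon)\bar v$. As $\epsilon\to0$, the logarithm of this bound divided by $\bar v$ tends to $-\check R-e\check Ru\log u$. The term $-\check R$ absorbs the remaining errors and the factor in (A6). This proves Proposition 2.7.

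For Remark 2.8, $R_1\le\check R$ holds because $\Phi(y)\le\sum_{b\ne b'}y_b$ for every $b'$. Also,
$$I=-\tfrac12\log(1-(2a-1)^2)>(2a-1)^2/2\ge\mu_{\min}^2/2.$$
In the balanced setting, $\check R=\sum_dp_\alpha(d)\,\mathbb P(\mathrm{Bin}(d,a)\le d/2)$, and
$$\mathbb P(\mathrm{Bin}(d,a)\le d/2)\le e^{-dI}\,\mathbb P(\mathrm{Bin}(d,1/2)\le d/2).$$
The last probability is $1/2$ for $d=1$ and at most $3/4$ otherwise.

The ratio $p_\alpha(d)/(\alpha\,\mathrm{Beta}(d,\alpha+1))$ equals $1+\alpha<2$ at $d=1$. Passing from $d$ to $d+1$ multiplies it by $1-\alpha(\alpha+1)/(d(d+1))$. So for $d\ge2$ it is at most $(1+\alpha)(1-\alpha/2)\le9/8$. Comparing term by term gives $\check R<P_{out}$. ∎

## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
2. A. A. Amini, A. Chen, P. J. Bickel and E. Levina. Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* 41, 2013.
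3. L. Arts. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793, 2026.
4. R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.
5. H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113, 2018.
6. L. Dümbgen and J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.* 165, 2020.
7. M. D. Escobar and M. West. Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* 90, 1995.
8. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.* 46, 2018.
9. A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* 4, 2007.
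10. B. Hajek and S. Sankagiri. Community recovery in a preferential attachment graph. *IEEE Trans. Inform. Theory* 65, 2019.
11. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
12. E. Mossel, J. Neeman and A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21, 2016.
13. J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
14. J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 1997.
15. J. Wang and M. Xu. Community detection on a randomly growing network. arXiv:2606.07447, 2026.
16. Y. Wang and J. Wang. Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402, 2026.
17. Y. Zhang and W. Dempsey. Node-level community detection within edge exchangeable models for interaction processes. arXiv:2208.08539, 2022; *J. Amer. Statist. Assoc.* 120, 764–778, 2025.
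18. Z. Zhou and P. Li. Rate optimal Chernoff bound and application to community detection in the stochastic block models. *Electron. J. Statist.* 14, 2020.
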